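\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amsfonts}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of the Average KKT Residual Bound for Windowed and Quantized Group-Based ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Stale models, inexact local solutions, and quantized messages complicate the analysis of distributed optimization in edge networks. Wei et al.\ recently bounded the average squared Karush-Kuhn-Tucker residual of WQ-GADMM, a method with all three features, on smooth nonconvex problems. We give a shorter, self-contained proof of their theorem with the same assumptions, parameter range, and constants. We center the augmented Lagrangian at the cached model. A cache refresh is then an orthogonal projection, and staleness produces no term in the descent estimate. We also estimate whole sequences, so no corrected potential function has to be built or propagated. The proof is deterministic up to one final expectation. It gives a bound on every sample path and extends to a wider range of penalty parameters.
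\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{T}{raining} a model over an edge network requires groups of clients to reach agreement through slow links and with limited computation. The alternating direction method of multipliers (ADMM) suits this task because each group works only with its own loss \cite{Boyd2011}. In practice, a group may hold an old global model, stop its local solver early, and communicate at low precision.

Windowed and Quantized Group-Based ADMM (WQ-GADMM), due to Wei et al.\ \cite{Wei2026}, allows all three. Their main result \cite[Theorem~6]{Wei2026} bounds the expected squared Karush-Kuhn-Tucker (KKT) residual, averaged over $K$ iterations, by $\widehat C_0/K+C_q\sigma_q^2$. Here $\sigma_q^2$ bounds the mean squared quantization error, and both constants are explicit.

The original proof follows the augmented Lagrangian at the current global model. The groups use a cached model instead, and the mismatch creates a cross term of indefinite sign. One correction is added to the Lagrangian to cancel that term, and a second absorbs terms left over from the previous iteration. A recursion and a lower bound are then proved for the expectation of the corrected potential.

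This construction can be avoided. The multipliers are orthogonal to the consensus subspace, and a refresh moves the cache to the point of that subspace nearest to the group models. Hence the Lagrangian centered at the cache cannot increase when the cache changes, whatever its age. The leftover terms only reflect a shift of index, which needs no correction when whole sequences are compared.

This paper makes three contributions.
\begin{enumerate}
\item We prove the theorem of \cite{Wei2026}, including its constants, from three short lemmas. They use a quadratic Taylor estimate, one telescoping sum, and the triangle and Cauchy-Schwarz inequalities. No convergence result for ADMM is invoked.

\item We obtain the theorem as the expectation of an inequality that holds for every realization of the quantization errors.

\item We show that the same lemmas cover smaller penalties. In the limit of small proximal weight and local tolerance, the penalty must exceed $2L$ rather than $(1+\sqrt{17})L$, where $L$ is the smoothness constant.
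\end{enumerate}

Section~\ref{sec:related_work} discusses earlier analyses. Sections~\ref{sec:system_model} and~\ref{sec:algorithm} recall the problem and the method, and Section~\ref{sec:convergence} contains the whole proof. Section~\ref{sec:comparison} compares it with the original, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related_work}

\subsection{Nonconvex Consensus ADMM}

Hong et al.\ \cite{Hong2016} bound dual changes by primal changes, obtain descent of the augmented Lagrangian from strong convexity of the subproblems, and bound it below by smoothness. Their flexible ADMM may skip updates of the consensus variable, and our treatment of the cache adapts this idea. Their result does not cover WQ-GADMM: the flexible method has exact local solutions and exact communication, and its local and dual steps use the same consensus variable. Themelis and Patrinos simplify the theory of exact nonconvex ADMM through the Douglas-Rachford envelope and obtain tight parameter ranges \cite{Themelis2020}.

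\subsection{Inexact, Delayed, and Quantized Updates}

Inexact local solutions are studied by Zhou and Li \cite{Zhou2023} and, under a relative-error test, by Dai et al.\ \cite{Dai2026}. Chang et al.\ treat asynchronous ADMM under conditions that depend on the delay \cite{Chang2016}. The closest work is \cite{Wei2026}, which contains the only earlier proof of the present theorem that we know of. We keep three of its devices and prove them where needed: collecting the local and quantization errors in one vector, projecting the optimality relation to isolate the multiplier, and completing a square in the consensus residual.

\subsection{Estimates for Whole Sequences}

Closing a loop of inequalities between norms of sequences is the small-gain method of control theory. Nedi\'c et al.\ use it, with weighted maximum norms, to prove linear rates in distributed optimization \cite{Nedic2017}. We borrow this viewpoint and use Euclidean norms on a finite horizon.

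\section{System Model and Problem Formulation}
\label{sec:system_model}

A cloud server coordinates $G$ fixed groups of clients. Group $g$ has a loss $\phi_g:\mathbb R^d\to\mathbb R$ and a model $w_g$, and the cloud has a model $w$. The problem is
\begin{equation}
\min_{w_1,\ldots,w_G,\,w}\ \sum_{g=1}^G\phi_g(w_g)
\quad\text{subject to } w_g=w \text{ for all } g.
\end{equation}
With multipliers $\lambda_g$, the KKT conditions are $\nabla\phi_g(w_g)+\lambda_g=0$ and $w_g=w$ for all $g$, together with $\sum_g\lambda_g=0$.

\section{Windowed and Quantized Group-Based ADMM}
\label{sec:algorithm}

The method of \cite{Wei2026} has a penalty $\rho>0$, a proximal weight $\eta>0$, tolerances $\theta_g>0$, and an integer staleness limit $\tau_{\max}\ge0$. It starts from $w_g^0=w^0$ and scaled multipliers $u_g^0=0$. We index both quantization errors by the iterate that they help to produce.

\subsection{Windows and Cached Models}

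One iteration is a window in which every group is activated exactly once while the cloud variables are frozen. The order of activation therefore does not enter the update formulas. Each cache starts at $w^0$ and is replaced by the current global model when its age exceeds $\tau_{\max}$. Thus, in the window that starts from $w^k$, all groups use
\begin{equation}
\widehat z^k=w^{H\lfloor k/H\rfloor},
\qquad H=\tau_{\max}+1.
\label{eq:cache}
\end{equation}

\subsection{Local and Cloud Updates}

For $k\ge1$, group $g$ receives $\widetilde c_g^k=\widehat z^{k-1}-u_g^{k-1}+\varepsilon_{d,g}^k$, where $\varepsilon_{d,g}^k$ is the downlink error. It runs gradient descent on
\begin{equation}
h_g^k(v)=\phi_g(v)+\frac\rho2\|v-\widetilde c_g^k\|^2
+\frac\eta2\|v-w_g^{k-1}\|^2
\end{equation}
from $w_g^{k-1}$. The stepsize is a constant in $(0,(L_g+\rho+\eta)^{-1}]$, where $L_g$ is a Lipschitz constant of $\nabla\phi_g$. The group stops at the first iterate $\bar w_g^k$ with
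\begin{equation}
\|\nabla h_g^k(\bar w_g^k)\|\le\theta_g\|\bar w_g^k-w_g^{k-1}\|
\label{eq:stop}
\end{equation}
and uploads $w_g^k=\bar w_g^k+\varepsilon_{u,g}^k$, where $\varepsilon_{u,g}^k$ is the uplink error. The cloud then sets
\begin{equation}
\begin{aligned}
w^k&=\frac1G\sum_{g=1}^G(w_g^k+u_g^{k-1}),\\
u_g^k&=u_g^{k-1}+w_g^k-w^k.
\end{aligned}
\label{eq:cloud}
\end{equation}

\section{Convergence Analysis}
\label{sec:convergence}

We bound the residuals by the steps of the group models, and then bound the steps by a telescoping sum.

\subsection{Assumptions and Notation}

The assumptions are those of \cite{Wei2026}.

\begin{assumption}[Smooth objectives]
\label{assu:smooth}
Every $\phi_g$ has an $L_g$-Lipschitz gradient, and $\sum_g\phi_g(w)\ge F_{\inf}>-\infty$ for all $w\in\mathbb R^d$.
\end{assumption}

\begin{assumption}[Quantization errors]
\label{assu:quant}
For all $g$ and $k\ge1$, the expectation of $\|\varepsilon_{d,g}^k\|^2+\|\varepsilon_{u,g}^k\|^2$, conditional on the earlier iterations, is at most a finite constant $\sigma_{q,g}^2$.
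\end{assumption}

\begin{assumption}[Finite second moments]
\label{assu:moments}
All $w^k$, $w_g^k$, and $u_g^k$ are square integrable.
\end{assumption}

Put $L=\max_gL_g$, $\theta=\max_g\theta_g$, and $\sigma_q^2=\sum_g\sigma_{q,g}^2$. In $\mathbb R^{Gd}$, let $f(x)=\sum_g\phi_g(x_g)$ and
\[
\begin{aligned}
x^k&=(w_1^k,\ldots,w_G^k),&
\lambda^k&=\rho(u_1^k,\ldots,u_G^k),\\
y^k&=(w^k,\ldots,w^k),&
z^k&=(\widehat z^k,\ldots,\widehat z^k),\\
s^k&=x^k-x^{k-1},&
r^k&=x^k-y^k.
\end{aligned}
\]
Stack the errors in the same way as $\varepsilon_d^k$ and $\varepsilon_u^k$, and let $\varepsilon^k=(\varepsilon_d^k,\varepsilon_u^k)$. The squared KKT residual is
\[
\mathcal R^k=\|\nabla f(x^k)+\lambda^k\|^2+\|r^k\|^2.
\]

Let $\mathcal V=\{(w,\ldots,w):w\in\mathbb R^d\}$ be the consensus subspace, and let $P$ be the orthogonal projection onto $\mathcal V^\perp$. Summing the second line of \eqref{eq:cloud} over $g$ gives $\sum_gu_g^k=0$, which is the last KKT condition. By the first line, $w^k$ is then the mean of the $w_g^k$. So $y^k$ is the projection of $x^k$ onto $\mathcal V$, and
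\begin{equation}
r^k=Px^k,\qquad
\lambda^k=\lambda^{k-1}+\rho r^k\in\mathcal V^\perp.
\label{eq:geometry}
\end{equation}

Since $\lambda^k\perp z^k$, the augmented Lagrangian centered at the cache is
\begin{equation}
\Phi_k(x)=f(x)+\langle\lambda^k,x\rangle+\frac\rho2\|x-z^k\|^2,
\end{equation}
and $\Phi_k\ge F_{\inf}$ on $\mathcal V$. As $\nabla f$ is $L$-Lipschitz, for all $x$ and $p$,
\begin{equation}
\begin{aligned}
\frac{\rho-L}2\|p\|^2
&\le\Phi_k(x-p)-\Phi_k(x)+\langle\nabla\Phi_k(x),p\rangle\\
&\le\frac{\rho+L}2\|p\|^2.
\end{aligned}
\label{eq:taylor}
\end{equation}
For $k\ge1$, define $\delta^k=\nabla\Phi_{k-1}(x^k)$ and $\xi^k=\delta^k+\eta s^k$. By \eqref{eq:geometry},
\begin{equation}
\delta^k=\nabla f(x^k)+\lambda^k+\rho(y^k-z^{k-1}).
\label{eq:delta}
\end{equation}
Finally, fix a horizon $K\ge1$. For a sequence $a=(a^k)$, write
\[
[a]_j=\Bigl(\sum_{k=j}^K\|a^k\|^2\Bigr)^{1/2},\qquad j=1,2,
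\]
where an empty sum is zero.

\subsection{Auxiliary Lemmas}

The lemmas use only Assumption~\ref{assu:smooth} and hold on every sample path.

\begin{lemma}[Local error]
\label{lem:local}
If $\rho+\eta>L$, every local loop stops, and
\begin{equation}
\|\xi^k\|^2\le A\|s^k\|^2+C\|\varepsilon^k\|^2,
\label{eq:xi}
\end{equation}
where $A=8\theta^2$ and $C=4\max\{\rho^2,\,2\theta^2+L^2+(\rho+\eta)^2\}$.
\end{lemma}

\begin{IEEEproof}
Gradient descent on a strongly convex function with an $M$-Lipschitz gradient converges to the minimizer for any constant stepsize in $(0,1/M]$ \cite[Sec.~2.1]{Nesterov2004}. This applies to $h_g^k$ with $M=L_g+\rho+\eta$. If the starting point is the minimizer, \eqref{eq:stop} holds at once. Otherwise its left side tends to zero along the iterates and its right side has a positive limit.

Let $h(x)=\sum_gh_g^k(x_g)$, so that $\xi^k=\nabla h(x^k)+\rho\varepsilon_d^k$. By \eqref{eq:stop}, $\|\nabla h(x^k-\varepsilon_u^k)\|\le\theta\|s^k-\varepsilon_u^k\|$. Since $\nabla h$ is $(L+\rho+\eta)$-Lipschitz,
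\begin{equation}
\begin{aligned}
\|\xi^k\|\le{}&\theta\|s^k\|+\theta\|\varepsilon_u^k\|+L\|\varepsilon_u^k\|\\
&+(\rho+\eta)\|\varepsilon_u^k\|+\rho\|\varepsilon_d^k\|.
\end{aligned}
\label{eq:xi_linear}
\end{equation}
Cauchy-Schwarz with weights $\frac18,\frac18,\frac14,\frac14,\frac14$ gives \eqref{eq:xi}.
\end{IEEEproof}

\begin{lemma}[Residuals in terms of steps]
\label{lem:residuals}
Let
\[
Q=(L+\eta)[s]_2+\eta[s]_1+[\xi]_2+[\xi]_1.
\]
Then
\begin{align}
[\nabla f(x)+\lambda]_2&\le\rho H[s]_1+\eta[s]_1+[\xi]_1,
\label{eq:stationarity}\\
\rho^2[r]_2^2+\|\delta^K\|^2&\le Q^2.
\label{eq:consensus}
\end{align}
\end{lemma}

\begin{IEEEproof}
Note that $[\delta]_j\le\eta[s]_j+[\xi]_j$. By \eqref{eq:cache}, $y^k-z^{k-1}$ is the projection onto $\mathcal V$ of $x^k-x^m$ for some $m$ with $k-H\le m<k$. Its norm is at most $\sum_{i=0}^{H-1}\|s^{k-i}\|$, where steps with nonpositive index are zero. Now \eqref{eq:delta} and the triangle inequality give \eqref{eq:stationarity}.

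Applying $P$ to \eqref{eq:delta} gives $\lambda^k=P(\delta^k-\nabla f(x^k))$. Hence, for $k\ge2$,
\[
\rho\|r^k\|=\|\lambda^k-\lambda^{k-1}\|
\le L\|s^k\|+\|\delta^k\|+\|\delta^{k-1}\|.
\]
List these inequalities for $k=2,\ldots,K$ and append the row $\|\delta^K\|\le0+0+\|\delta^K\|$. The three columns on the right have Euclidean norms $L[s]_2$, $[\delta]_2$, and $[\delta]_1$. Their sum is at most $Q$, which proves \eqref{eq:consensus}.
\end{IEEEproof}

\begin{lemma}[Sum of squared steps]
\label{lem:steps}
If $\rho\ge2L$, then
\begin{equation}
\Bigl(\frac{\rho-L}2+\eta\Bigr)[s]_2^2
\le\Phi_1(x^1)-F_{\inf}+[\xi]_2[s]_2+\frac{Q^2}\rho.
\label{eq:steps}
\end{equation}
\end{lemma}

\begin{IEEEproof}
We follow the path $x^1,\ldots,x^K,y^K$. The cache $z^k$ is either $z^{k-1}$ or the point $y^k$ of $\mathcal V$ nearest to $x^k$, so $\|x^k-z^k\|\le\|x^k-z^{k-1}\|$. Using this, \eqref{eq:geometry}, and then \eqref{eq:taylor} with $p=s^k$, we get
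\begin{equation}
\begin{aligned}
&\Phi_k(x^k)-\rho\|r^k\|^2\le\Phi_{k-1}(x^k)\\
&\qquad\le\Phi_{k-1}(x^{k-1})+\langle\delta^k,s^k\rangle
-\frac{\rho-L}2\|s^k\|^2.
\end{aligned}
\label{eq:one_step}
\end{equation}
For the last segment, \eqref{eq:delta} shows that $\nabla\Phi_K(x^K)$ differs from $\delta^K+\rho r^K$ by a vector in $\mathcal V$. So \eqref{eq:taylor} with $p=r^K$ gives
\begin{equation}
\begin{aligned}
F_{\inf}\le\Phi_K(y^K)
&\le\Phi_K(x^K)-\langle\delta^K,r^K\rangle-\frac{\rho-L}2\|r^K\|^2\\
&\le\Phi_K(x^K)+\frac{\|\delta^K\|^2}{2(\rho-L)}.
\end{aligned}
\label{eq:last_step}
\end{equation}
Add \eqref{eq:one_step} for $k=2,\ldots,K$ to \eqref{eq:last_step}. The inner products $\langle\delta^k,s^k\rangle$ sum to at most $[\xi]_2[s]_2-\eta[s]_2^2$. Since $2(\rho-L)\ge\rho$, the terms in $\|r^k\|^2$ and $\|\delta^K\|^2$ sum to at most $Q^2/\rho$ by \eqref{eq:consensus}.
\end{IEEEproof}

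\subsection{Average KKT Residual Bound}

With $A$ and $C$ as in Lemma~\ref{lem:local}, the constants of \cite{Wei2026} are
\begin{align*}
\kappa&=\frac\rho4+\eta-\frac L2-\frac{4((L+\eta)^2+\eta^2)+9A}\rho,\\
T&=3(A+\eta^2)+\frac{4((L+\eta)^2+\eta^2+2A)}{\rho^2}+3\rho^2H^2,\\
\nu&=\frac{9C}\rho,\qquad
C_q=\frac{T\nu}\kappa+C\Bigl(3+\frac8{\rho^2}\Bigr),\\
B&=\mathbb E[\Psi^1]-F_{\inf}+\frac C{\rho-L}\sigma_q^2,\\
\widehat C_0&=\mathbb E[\mathcal R^1]+T\Bigl(\mathbb E\|s^1\|^2+\frac B\kappa\Bigr),
\end{align*}
where $\Psi^1=\Phi_1(x^1)+4(\eta^2+A)\|s^1\|^2/\rho$. This is the quantity called $\Psi^1$ in \cite{Wei2026}, because orthogonality gives
\[
\Phi_1(x^1)=f(x^1)+\langle\lambda^1,r^1\rangle
+\frac\rho2\|r^1\|^2+\frac{\rho G}2\|w^1-\widehat z^1\|^2.
\]

\begin{theorem}[Average KKT residual bound]
\label{thm:main}
Let Assumption~\ref{assu:smooth} hold and let $\kappa>0$. For every $K\ge1$ and on every sample path,
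\begin{equation}
\sum_{k=1}^K\mathcal R^k
\le\mathcal R^1+T\Bigl(\|s^1\|^2+\frac{\Psi^1-F_{\inf}}\kappa\Bigr)
+C_q[\varepsilon]_1^2.
\label{eq:pathwise}
\end{equation}
If Assumptions~\ref{assu:quant} and~\ref{assu:moments} also hold, then the constants above are finite and do not depend on $K$, we have $B\ge0$, and
\begin{equation}
\frac1K\sum_{k=1}^K\mathbb E[\mathcal R^k]
\le\frac{\widehat C_0}K+C_q\sigma_q^2.
\label{eq:rate}
\end{equation}
In particular, the limit superior of the left side as $K\to\infty$ is at most $C_q\sigma_q^2$.
\end{theorem}

\begin{IEEEproof}
If $\rho\le2L$, then $\kappa\le\eta-8L\eta/\rho<0$. Hence $\rho>2L$, and all three lemmas apply. By Cauchy-Schwarz and \eqref{eq:xi},
\begin{equation}
Q^2\le4((L+\eta)^2+A)[s]_2^2+4(\eta^2+A)[s]_1^2+8C[\varepsilon]_1^2.
\label{eq:Q}
\end{equation}
Insert this in \eqref{eq:steps}, together with $[s]_1^2=\|s^1\|^2+[s]_2^2$ and
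\[
[\xi]_2[s]_2\le\frac\rho4[s]_2^2+\frac{A[s]_2^2+C[\varepsilon]_1^2}\rho.
\]
The result is
\[
\kappa[s]_2^2\le\Psi^1-F_{\inf}+\nu[\varepsilon]_1^2.
\]
On the other hand, Lemma~\ref{lem:residuals}, \eqref{eq:xi}, and \eqref{eq:Q} give
\[
\begin{aligned}
\sum_{k=2}^K\mathcal R^k
&\le3(\rho^2H^2+\eta^2)[s]_1^2+3[\xi]_1^2+\frac{Q^2}{\rho^2}\\
&\le T[s]_1^2+C\Bigl(3+\frac8{\rho^2}\Bigr)[\varepsilon]_1^2.
\end{aligned}
\]
The last two displays prove \eqref{eq:pathwise}.

Both $|f|$ and $\|\nabla f\|^2$ grow at most quadratically, so Assumption~\ref{assu:moments} makes the constants finite. Taking $K=1$ in \eqref{eq:last_step} and using $\|\delta^1\|^2\le2(\eta^2+A)\|s^1\|^2+2C\|\varepsilon^1\|^2$ gives $F_{\inf}\le\Psi^1+C\|\varepsilon^1\|^2/(\rho-L)$, so $B\ge0$. Finally, $\mathbb E[\Psi^1]-F_{\inf}\le B$ and $\mathbb E\|\varepsilon^k\|^2\le\sigma_q^2$ for every $k$. Taking expectations in \eqref{eq:pathwise} and dividing by $K$ gives \eqref{eq:rate}.
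\end{IEEEproof}

Theorem~\ref{thm:main} contains every assertion of \cite[Theorem~6]{Wei2026}. The additional condition $\rho>4L/3$ stated there follows from $\kappa>0$, and Assumption~\ref{assu:moments} was needed only for $k=0,1$.

\section{Comparison With the Original Analysis}
\label{sec:comparison}

The algorithm is unchanged, so we refer to \cite{Wei2026} for experiments and compare only the analyses.

\subsection{Steps That Are No Longer Needed}

Both proofs belong to the augmented Lagrangian approach of \cite{Hong2016}. They differ in three places.

\textbf{(a) Staleness:}
The original proof estimates the local, cloud, and dual stages at the current global model. It then combines the cloud-stage decrease, a polarization identity, and a cache correction to remove the cross term \cite[(63)--(66)]{Wei2026}. The Lagrangian with that correction equals $\Phi_k(x^k)$. Viewing this number as a value of the strongly convex function $\Phi_k$ replaces the whole derivation by \eqref{eq:one_step}, which has no cloud stage and no cross term.

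\textbf{(b) The potential:}
In \cite[Lemma~5]{Wei2026}, a multiple of $\|s^k\|^2$ is added to the potential. It has to absorb the lagged terms of the recursion and also keep the expected potential bounded below. Here the lagged terms $\delta^1,\ldots,\delta^{K-1}$ and the endpoint term $\delta^K$ form a single column in the proof of \eqref{eq:consensus}. That one inequality handles both and also bounds the consensus residual. The quantity $\Psi^1$ appears only when the initial terms are collected.

\textbf{(c) Randomness:}
The original recursion and lower bound are stated in expectation at every iteration. Here probability enters only after \eqref{eq:pathwise}, which holds even for adversarial errors.

\subsection{Range of the Penalty Parameter}

The numerical factors in $\kappa$ come from the last steps of the proof, which were chosen to reproduce the constants of \cite{Wei2026}. The lemmas themselves give more.

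\begin{corollary}[Wider parameter range]
Let Assumptions~\ref{assu:smooth}--\ref{assu:moments} hold, let $\rho\ge2L$, and suppose that
\[
\kappa_*=\frac{\rho-L}2+\eta-\theta-\frac{(L+2\eta+2\theta)^2}\rho>0.
\]
Then \eqref{eq:rate} holds for all $K\ge1$ with other finite constants in place of $\widehat C_0$ and $C_q$. The second depends only on $L,\rho,\eta,\theta$, and $H$.
\end{corollary}

\begin{IEEEproof}
Let $N=\|s^1\|+[\varepsilon]_1$, and let $c$ denote constants that depend only on these five parameters. By \eqref{eq:xi_linear}, $[\xi]_1\le\theta[s]_2+cN$, so $Q\le(L+2\eta+2\theta)[s]_2+cN$. Lemma~\ref{lem:steps} gives
\[
\kappa_*[s]_2^2\le\Phi_1(x^1)-F_{\inf}+cN[s]_2+cN^2,
\]
and therefore $\kappa_*[s]_2^2\le2(\Phi_1(x^1)-F_{\inf})+cN^2$. Lemma~\ref{lem:residuals} gives $\sum_{k=2}^K\mathcal R^k\le c([s]_2^2+N^2)$. Take expectations and use $\mathbb E[N^2]\le2\mathbb E\|s^1\|^2+2K\sigma_q^2$.
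\end{IEEEproof}

We always have $\kappa_*\ge\kappa$, because $\theta\le\rho/4+\theta^2/\rho$ and $(L+2\eta+2\theta)^2\le4((L+\eta)^2+\eta^2+2\theta^2)$. As $\eta,\theta\to0$, the condition $\kappa>0$ becomes $\rho>(1+\sqrt{17})L$, whereas $\kappa_*>0$ becomes $\rho>2L$. The latter is the condition $\rho(\rho-L)>2L^2$ that \cite{Hong2016} gives for exact consensus ADMM with $(\rho-L)$-strongly convex subproblems.

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof of the average KKT residual bound of Wei et al.\ with its original constants. Centering the Lagrangian at the cache removes staleness from the descent estimate, and comparing whole sequences removes the need for a corrected potential. The argument holds on each sample path and allows smaller penalties. Like the original, it relies on all groups sharing one cache. Caches refreshed on different schedules would need a further idea.

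\end{document}
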